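# A Design-Adaptive Minimax Estimator for Errors-in-Variables Regression with Replicates and Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local polynomial estimator of Delaigle, Fan and Carroll (2009) adapts to the design when the measurement error distribution is known. We ask whether design adaptation remains possible when that distribution must be learned from two replicates. Substituting an estimated characteristic function does not achieve it: in a simple example, distant jumps of the design density inflate the error by the reciprocal of the bandwidth. We propose an estimator that fits the regression across replicates before correcting it locally. Suppose that the errors are i.i.d., centered, possibly asymmetric and ordinary smooth of order $\beta>1$, that the regression function has Sobolev smoothness $s\ge1$, and that the design density is bounded, and bounded away from zero on the interval of interest. Under moment conditions, the minimax $L_2$ rate is
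$$n^{-s/\{2\beta+2\max(s,\beta)+1\}},$$
and our estimator, tuned to the class, attains it. The design needs no smoothness, and knowing it would not improve the rate. Not knowing the error distribution is costless, in rate, if and only if $s\ge\beta$.

**Keywords:** Deconvolution, Design adaptation, Local polynomial, Measurement errors, Minimax rates, Replicated measurements.

## 1 Introduction

The accuracy of a local polynomial estimator is governed by the smoothness of the regression curve rather than that of the design density. Delaigle, Fan and Carroll (2009), henceforth DFC, carried this property over to covariates measured with an error of known distribution. For an unknown error distribution, their section 4.1 substitutes an estimate computed from replicates, with the proviso that the design density be smooth enough relative to the error density. That proviso gives up the property that motivated the estimator. The purpose of this paper is to find out whether it is necessary.

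We observe $n$ independent copies of $(W_1,W_2,Y)$, where
$$W_1=X+U_1,\qquad W_2=X+U_2,\qquad E(Y|X)=m(X).\tag{1.1}$$
The errors $U_1,U_2$ are independent of each other and of $(X,Y)$, and they share an unknown density $f_U$ with mean zero. The density $f_X$ of $X$ is unknown too. We call an estimator design-adaptive if it attains the optimal rate uniformly over design densities on which no smoothness is imposed.

We show that the substitution estimator does need some such proviso (Proposition 3.1), but that the problem does not. A different estimator attains the rate in the abstract over all the designs described there (Theorem 3.1). No estimator does better, even one that is told an infinitely smooth design (Theorem 3.2). When $s>\beta+3/2$, we also obtain the optimal known-error rates for $m$ and its derivatives at a point, boundary points included (Theorem 3.3).

Known-error rates go back to Fan and Truong (1993), and Comte and Taupin (2007) drew attention to the case where $m$ is smoother than $f_X$. The closest work with replicates is that of Delaigle, Hall and Meister (2008), who recover known-error rates for symmetric errors and a sufficiently smooth $f_X$. Without symmetry, Li and Vuong (1998), Schennach (2004), Comte and Kappus (2015) and Kurisu and Otsu (2022) build on the identity of Kotlarski (1967). Their rates involve lower bounds on the characteristic function of $X$, and all but Schennach treat density estimation. See also Capitao-Miniconi, Gassiat and Lehéricy (2024). We assume neither symmetry nor any bound on that characteristic function.

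Several ingredients are borrowed. Hausman et al. (1991) use a second measurement as an instrument in polynomial models, and Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) multiply independent noisy copies to obtain unbiased estimates of nonlinear terms. The function $b$ below is a bridge function in the sense of Miao, Geng and Tchetgen Tchetgen (2018). Our formula for the error characteristic function is the variant of Kotlarski's identity found in Evdokimov and White (2012). The final correction follows the principle of orthogonal scores with sample splitting (Chernozhukov et al., 2018).

## 2 Methodology

We first recall the known-error estimator and locate the difficulty, and then describe our solution.

Write $\phi_g(t)=\int e^{itu}g(u)\,du$, and let $\phi_U$ be the characteristic function of the errors. The *spectrum* of $g$ is the support of $\phi_g$. Put $\langle t\rangle=1+|t|$ and
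$$\|g\|_{(s)}^2=\frac1{2\pi}\int|\phi_g(t)|^2\langle t\rangle^{2s}dt,\qquad \|g\|_X^2=\int g^2f_X,\qquad \mathcal Ag(u)=E\,g(u+U_1).$$
Thus $\phi_{\mathcal Ag}(t)=\phi_g(t)\phi_U(-t)$.

### 2.1 Local polynomial estimator with known error distribution

Let $K$ be a symmetric probability density such that $\phi_K$ is infinitely differentiable and supported on $[-1,1]$. For a bandwidth $h$, put $K_l(v)=v^lK(v)$ and $\kappa_l(u)=h^{-1}K_l(u/h)$. DFC use the functions $\widetilde\kappa_l$ defined by
$$\phi_{\widetilde\kappa_l}(t)=\phi_{K_l}(ht)/\phi_U(-t),\tag{2.1}$$
which satisfy $\mathcal A\widetilde\kappa_l=\kappa_l$. With $\mathbb E_n$ the sample average, their estimator of order $p$ of $m^{(\nu)}(x)$ is
$$\nu!\,h^{-\nu}e_{\nu+1}^\top\big(\mathbb E_n\widetilde\kappa_{k+l}(W_1-x)\big)_{0\le k,l\le p}^{-1}\big(\mathbb E_n\,Y\widetilde\kappa_l(W_1-x)\big)_{0\le l\le p},\tag{2.2}$$
where $e_{\nu+1}$ is the $(\nu+1)$th unit vector.

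Replacing $\phi_U$ by an estimate gives functions $\widehat\kappa_l$ with $\mathcal A\widehat\kappa_l=\kappa_l+\gamma_l$, say. The estimator then acquires terms of the form
$$\int\gamma_l(u-x)\{m(u)-m(x)\}f_X(u)\,du.\tag{2.3}$$
The function $\gamma_l$ oscillates rapidly but is not confined to a small neighborhood of zero. Hence (2.3) responds to roughness of $f_X$ far from $x$.

### 2.2 Extension to an unknown error distribution

Let $\mathbb E_1$ and $\mathbb E_2$ be the averages over the two halves of the sample. The constants $s,\beta,L$ are those of section 3.1.

**Step 1: fit across replicates.** For any bounded function $b$,
$$E\big[\{Y-b(W_1)\}\{Y-b(W_2)\}\big]=E\,\mathrm{var}(Y|X)+\|m-\mathcal Ab\|_X^2.\tag{2.4}$$
We can therefore fit $\mathcal Ab$ to $m$ by least squares without knowing $\mathcal A$. Let $\widehat b$ minimize $\mathbb E_1[\{Y-b(W_1)\}\{Y-b(W_2)\}]$ over
$$\mathcal B=\{b\text{ real}:\ b\text{ has spectrum in }[-1/h,1/h],\ \|b\|_{(s-\beta)}\le L^2\}.$$
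The criterion involves only finitely many values of $b$, so this amounts to minimizing a quadratic function over a finite-dimensional ellipsoid.

**Step 2: convolve.** With $D=W_1-W_2$, put
$$\widehat\phi_U(t)=\exp\left[i\int_0^t\frac{\mathbb E_1\{(W_1-\mathbb E_1W_1)e^{iuD}\}}{\mathbb E_1e^{iuD}}\,du\right],\tag{2.5}$$
or $\widehat\phi_U=1$ if the denominator vanishes somewhere on $[0,1/h]$. Define the pilot estimator $\widehat m_0$ by $\phi_{\widehat m_0}(t)=\phi_{\widehat b}(t)\widehat\phi_U(-t)$.

**Step 3: correct locally.** Let $\widehat\kappa_l$ be given by (2.1) with $\widehat\phi_U$ in place of $\phi_U$, and put
$$\widehat S_l(x)=\mathbb E_2\,\widehat\kappa_l(W_1-x),\qquad \widehat T_l(x)=\mathbb E_2\big[\{Y-\widehat b(W_2)\}\widehat\kappa_l(W_1-x)\big].$$
With $\widehat{\mathbf S}=(\widehat S_{k+l})_{0\le k,l\le p}$ and $\widehat{\mathbf T}=(\widehat T_l)_{0\le l\le p}$, our estimator is
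$$\widehat m^{(\nu)}(x)=\widehat m_0^{(\nu)}(x)+\nu!\,h^{-\nu}e_{\nu+1}^\top\widehat{\mathbf S}^{-1}(x)\widehat{\mathbf T}(x).\tag{2.6}$$
The correction is set to zero if $\widehat{\mathbf S}(x)$ is singular.

The last step is the DFC estimator applied to residuals computed from the *other* replicate. In (2.3), it replaces $m(u)-m(x)$ by the small function $m-\mathcal A\widehat b$. The error in $\widehat\phi_U$ still has a first-order effect on $\widehat m_0$. There, however, it multiplies the Fourier transform of a function as smooth as $m$, and $f_X$ does not enter.

## 3 Rates of convergence

### 3.1 Conditions

Fix $\beta>1$, $s\ge1$ and $L\ge1$, and let $I=[0,1]$.

**Condition A (errors):** $EU_1=0$, $EU_1^4\le L$ and, for all $t$,
$$L^{-1}\langle t\rangle^{-\beta}\le|\phi_U(t)|\le L\langle t\rangle^{-\beta},\qquad|\phi_U'(t)|\le L|\phi_U(t)|.$$

**Condition B (design and regression):**

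(B1) $f_X\le L$ and $EX^4\le L$;

(B2) $f_X\ge1/L$ on $I$;

(B3) $\|m\|_{(s)}\le L$ and $\mathrm{var}(Y|X)\le L$.

Condition A covers Laplace errors and centered Gamma errors with shape above one. Condition B allows $f_X$ to be normal, to be discontinuous everywhere, or to vanish outside $I$.

Let $\mathcal P$ be the set of models (1.1) satisfying Conditions A and B. We write $Z_n=O_P(a_n)$ uniformly if $\lim_{C\to\infty}\limsup_n\sup_{\mathcal P}P(|Z_n|>Ca_n)=0$. We call $a_n$ a *lower rate* for a loss if, for some $c>0$ and all large $n$, every estimator has loss above $ca_n$ with probability at least $c$ under some member of $\mathcal P$. In all statements on lower rates, $L$ is assumed to exceed a constant depending only on $\beta$.

### 3.2 Asymptotic results

Put $\varepsilon_n=n^{-s/\{2\beta+2\max(s,\beta)+1\}}$.

**Theorem 3.1.** *Assume Conditions A and B, and take $h=\varepsilon_n^{1/s}$.*

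*(a) If $s<\beta+1/2$, then $\|\widehat m_0-m\|_X=O_P(\varepsilon_n)$ uniformly, and this does not require (B2). Under (B2), the same bound holds for $\|\widehat m_0-m\|_{L_2(I)}$.*

*(b) If $s\ge\beta+1/2$ and $p\ge s-1$, then $\|\widehat m-m\|_{L_2(I)}=O_P(\varepsilon_n)$ uniformly.*

**Theorem 3.2.** *The sequence $\varepsilon_n$ is a lower rate for the $L_2(I)$ loss. This remains true when $f_X$ is restricted to a single, known, infinitely differentiable density.*

Thus $\varepsilon_n$ is the minimax rate. It equals the known-error rate $n^{-s/(2s+2\beta+1)}$ when $s\ge\beta$, and it equals $n^{-s/(4\beta+1)}$ when $s<\beta$. For Laplace-type errors, two square integrable derivatives of $m$ suffice for the known-error rate, however rough the design.

**Remark 3.1.** *Why does the rate change at $s=\beta$?* When the design is smooth, the replicates reveal the phase of $\phi_U$ only through its derivative. The error accumulated up to frequency $t$ is of order $(t^{4\beta+1}/n)^{1/2}$. Beyond frequency $n^{1/(4\beta+1)}$, one can slide an oscillation of $m$ and compensate by skewing $f_U$. This matters exactly when the known-error estimator would use such frequencies, that is, when $s<\beta$.

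### 3.3 Behavior at a point and near the boundary

In the next theorem, $x$ may be an endpoint of the support of $f_X$.

**Theorem 3.3.** *Assume Conditions A and B with $s>\beta+3/2$. Let $p\ge s-1$, let $\nu$ be an integer with $0\le\nu<s-1/2$, and take $h=n^{-1/(2s+2\beta)}$. For each $x\in I$,*
$$\widehat m^{(\nu)}(x)-m^{(\nu)}(x)=O_P\big(n^{-(s-\nu-1/2)/(2s+2\beta)}\big)$$
*uniformly. This is a lower rate even if $f_U$ and $f_X$ are known.*

The substitution estimator behaves differently, even at an interior point and for symmetric errors.

**Proposition 3.1.** *Let $\phi_U(t)=(1+t^2)^{-1}$, let $X$ be uniform on $[0,1]$, let $m(u)=u$ on $[0,1]$, and let $\mathrm{var}(Y|X)$ be bounded. Let $\check m$ be the estimator (2.2), with $\nu=0$ and $p\ge1$, in which $\phi_U(t)$ is replaced by $|\mathbb E_n\cos tD|^{1/2}$. If $0<x<1/2$, $h\to0$ and $nh^9\to\infty$, then*
$$(nh^7)^{1/2}\{\check m(x)-m(x)\}\xrightarrow{\mathcal L}N(0,v)$$
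*for some $v>0$. With the true $\phi_U$, the error is $O_P\{(nh^5)^{-1/2}\}$.*

At the bandwidth of Theorem 3.3, substitution therefore misses the minimax rate by a factor $1/h$. The proof shows that this is caused by the jumps of $f_X$ at 0 and 1.

## 4 Generalizations

### 4.1 More than two replicates

One might hope that further replicates would remove the loss incurred when $s<\beta$. For $\beta>3/2$, they do not.

**Theorem 4.1.** *Suppose that each $X$ is measured $R\ge3$ times with i.i.d. errors, where $R$ is fixed. Under Conditions A and B with $\beta>3/2$, the minimax rate for the $L_2(I)$ loss is still $\varepsilon_n$.*

### 4.2 Known error distribution

The following benchmark is essentially the rate of Fan and Truong (1993) and DFC. We record it so that the comparison in section 3.2 is made within one class.

**Proposition 4.1.** *If the estimator may use $f_U$, the minimax rate over $\mathcal P$ for the $L_2(I)$ loss is $n^{-s/(2s+2\beta+1)}$.*

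## 5 Concluding Remarks

For ordinary smooth errors, design adaptation survives the estimation of the error distribution from replicates. The smoothness condition previously placed on $f_X$ belongs on $m$, and $s\ge\beta$ is its exact form.

Our tuning uses $s$, $\beta$ and $L$, and we have not studied finite sample performance. The lower bound for $s<\beta$ uses asymmetric errors, so known symmetry might permit a faster rate in that range. We have not determined the pointwise rate for $s\le\beta+3/2$.

## References

Capitao-Miniconi, J., Gassiat, E. and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2010). Online learning of noisy data with kernels. arXiv:1005.2296.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, **21**, C1–C68.

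Comte, F. and Kappus, J. (2015). Density deconvolution from repeated measurements without symmetry assumption on the errors. *J. Multivariate Anal.*, **140**, 31–46.

Comte, F. and Taupin, M.-L. (2007). Nonparametric estimation of the regression function in an errors-in-variables model. *Statist. Sinica*, **17**, 1065–1090.

Delaigle, A., Fan, J. and Carroll, R.J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.*, **104**, 348–359.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.*, **36**, 665–685.

Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory*, **28**, 925–932.

Fan, J. and Truong, Y.K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925.

Hausman, J., Newey, W., Ichimura, H. and Powell, J. (1991). Identification and estimation of polynomial errors-in-variables models. *J. Econometrics*, **50**, 273–295.

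Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.*, **20**, 69–76.

Kurisu, D. and Otsu, T. (2022). On linearization of nonparametric deconvolution estimators for repeated measurements model. *J. Multivariate Anal.*, **189**, 104921.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, **133**, 1273–1282.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.*, **65**, 139–165.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, **105**, 987–993.

Schennach, S.M. (2004). Nonparametric regression in the presence of measurement error. *Econometric Theory*, **20**, 1046–1093.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

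## A Appendix

We write $\lesssim$ for inequality up to a constant that depends neither on $n$ nor on the member of $\mathcal P$. All $O_P$ terms are uniform. Halving the sample changes only constants, so we write $n$ for the size of either half. Throughout,
$$\tau=1/h\to\infty,\qquad \delta=(\tau^{4\beta+1}/n)^{1/2},\qquad m^*=\mathcal A\widehat b,\qquad r=m-m^*.$$
Since $\beta>1$ and $s\ge1$, the functions $f_U$ and $m$ are bounded. The densities of $W_1$, of $D$ and of $(W_1,W_2)$ are therefore bounded as well. Condition A gives $\|m^*\|_{(s)}\le L^3$.

### A.1 Derivation of the estimator

Given $(X,Y)$, the two factors in (2.4) are independent, each with mean $Y-\mathcal Ab(X)$. This proves (2.4). In the same way, given the first half of the sample,
$$E\widehat S_l(x)=\int(\kappa_l+\gamma_l)(u-x)f_X(u)\,du,\qquad E\widehat T_l(x)=\int(\kappa_l+\gamma_l)(u-x)\,r(u)f_X(u)\,du.\tag{A.1}$$

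Next put $V=W_1-EW_1$ and $M(u)=Ee^{iuD}=|\phi_U(u)|^2$. Since $X-EX$ is centered and independent of $D$, we have $E(Ve^{iuD})=-i\phi_U'(u)\phi_U(-u)$. Hence
$$q(u):=E(Ve^{iuD})/M(u)=-i\phi_U'(u)/\phi_U(u),\qquad |q|\le L,$$
and (2.5) is the empirical version of $\phi_U(t)=\exp(i\int_0^tq)$. We write $\widehat\phi_U=\phi_Ue^{\Lambda}$ with $\Lambda$ continuous and $\Lambda(0)=0$. Then $\Lambda(-t)=\overline{\Lambda(t)}$ and
$$\phi_{\gamma_l}(t)=\phi_{K_l}(ht)\{e^{-\Lambda(-t)}-1\}.\tag{A.2}$$

### A.2 Proofs of the upper bounds

We prove the theorems first, using the propositions and lemmas that follow them.

Let $r_\tau$ have Fourier transform $\phi_r1_{[-\tau,\tau]}$. Since $\|r\|_{(s)}\lesssim1$, Parseval's identity and the Cauchy–Schwarz inequality give, for $p+1\ge s$ and $\nu<s-1/2$,
$$\begin{aligned}\|r-r_\tau\|_2+h^{p+1}\|r_\tau^{(p+1)}\|_2&\lesssim h^s,\\ h^\nu\|(r-r_\tau)^{(\nu)}\|_\infty+h^{p+1}\|r_\tau^{(p+1)}\|_\infty&\lesssim h^{s-1/2}.\end{aligned}\tag{A.3}$$
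With $\theta(x)=(h^lr_\tau^{(l)}(x)/l!)_{0\le l\le p}$, we have
$$\widehat m^{(\nu)}-m^{(\nu)}=(\widehat m_0-m^*)^{(\nu)}+\nu!h^{-\nu}e_{\nu+1}^\top(\widehat{\mathbf S}^{-1}\widehat{\mathbf T}-\theta)+(r_\tau-r)^{(\nu)}.\tag{A.4}$$

*Proof of Theorem 3.1.* Here $\delta\le1$, and Proposition A.2 gives $\|\widehat m_0-m^*\|_2=O_P(h^s)$.

(a) The exponent in the sum of Proposition A.1 is positive, so the sum is of the order of its last term. Since $n^{1/2}=\tau^{\beta+\max(s,\beta)+1/2}$, we get $E\|r\|_X^2\lesssim h^{2s}$. The result follows from $\widehat m_0-m=(\widehat m_0-m^*)-r$ and $f_X\le L$.

(b) Now $n=\tau^{2s+2\beta+1}$ and $\delta=\tau^{\beta-s}\le\tau^{-1/2}$. Proposition A.1 gives
$$\|r\|_X=O_P\{n^{-1/4}(\log n)^{1/2}\}.\tag{A.5}$$
In Proposition A.3, we have $\tau^{\beta+1/2}n^{-1/2}=h^s$ and $\delta\tau^{1/4}n^{-1/4}=h^s\tau^{-(s-\beta)/2}$. All three terms of (A.4) are therefore $O_P(h^s)$ in $L_2(I)$. $\square$

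*Proof of the upper bound in Theorem 3.3.* Here $n=\tau^{2s+2\beta}$, $\delta=\tau^{\beta+1/2-s}\le\tau^{-1}$, and (A.5) holds again. The function $\widehat m_0-m^*$ has spectrum in $[-\tau,\tau]$ and $L_2$ norm $O_P(h^s)$, so its $\nu$th derivative is $O_P(h^{s-\nu-1/2})$ in supremum norm. In Proposition A.3,
$$\tau^{\beta+1/2}n^{-1/2}=h^{s-1/2},\qquad \delta\tau^{3/4}n^{-1/4}=h^{s-1/2}\tau^{-(s-\beta-3/2)/2}.$$
The result follows from (A.3) and (A.4). $\square$

**Proposition A.1.** *Under Conditions A, (B1) and (B3), if $\delta\le1$, then*
$$E\|r\|_X^2\lesssim h^{2s}+n^{-1/2}\sum_{j=0}^{\lceil\log_2\tau\rceil}2^{j\{\beta+\max(s,\beta)-2s+1/2\}}.$$

*Proof.* The function $b^\circ$ with Fourier transform $\phi_m(t)1_{[-\tau,\tau]}(t)/\phi_U(-t)$ lies in $\mathcal B$, and $\|m-\mathcal Ab^\circ\|_X^2\lesssim h^{2s}$. By (2.4) and the definition of $\widehat b$,
$$\|r\|_X^2\le\|m-\mathcal Ab^\circ\|_X^2+2\sup_{b\in\mathcal B}\big|(\mathbb E_1-E)\{b(W_1)b(W_2)-Yb(W_1)-Yb(W_2)\}\big|.$$
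Split $b=\sum_jb_j$, where $b_0$ carries the frequencies $|t|\le1$ and $b_j$ the frequencies $2^{j-1}<|t|\le2^j$. Put $B_j=b_0+\dots+b_j$ and $B_{-1}=0$. On $\mathcal B$,
$$\|b_j\|_2\lesssim2^{j(\beta-s)},\qquad\|B_j\|_2\lesssim2^{j\{\max(s,\beta)-s\}}.$$

For $k=1,2$, Fourier inversion gives
$$|(\mathbb E_1-E)Yb_j(W_k)|\le\|b_j\|_2\Big\{\int_{|t|\le2^j}|(\mathbb E_1-E)Ye^{itW_k}|^2dt\Big\}^{1/2},$$
and the last factor has expectation $\lesssim(2^j/n)^{1/2}$. For the quadratic term, write
$$b(W_1)b(W_2)=\sum_j\{b_j(W_1)B_j(W_2)+B_{j-1}(W_1)b_j(W_2)\}$$
and apply Lemma A.2 with $a=2^j$ to each summand. $\square$

**Proposition A.2.** *Under Conditions A, (B1) and (B3), if $\delta\le1$, then $\|\widehat m_0-m^*\|_2=O_P(h^s+n^{-1/2}\log n)$.*

*Proof.* The Fourier transform of $\widehat m_0-m^*$ is $\phi_{m^*}(t)\{e^{\Lambda(-t)}-1\}$. With suprema taken over $|t|\le\tau$,
$$\|\widehat m_0-m^*\|_2\le L^3e^{\sup|\Lambda|}\sup\langle t\rangle^{-s}|\Lambda(t)|.$$
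By Lemma A.1, the exponential is $O_P(1)$. Applying that lemma on dyadic intervals shows that the last supremum is
$$O_P\Big(n^{-1/2}\sum_{1\le2^j\le2\tau}2^{j(2\beta+1/2-s)}\Big)=O_P(\delta h^s+n^{-1/2}\log n).\qquad\square$$

**Proposition A.3.** *Assume Conditions A and B, with $s\ge\beta$, $p+1\ge s$ and $\delta\tau^{1/4}\to0$. Then*
$$\|\widehat{\mathbf S}^{-1}\widehat{\mathbf T}-\theta\|_{L_2(I)}=O_P\big(h^s+\tau^{\beta+1/2}n^{-1/2}+\delta\tau^{1/4}\|r\|_X\big)$$
*and, for each $x\in I$,*
$$|\widehat{\mathbf S}^{-1}\widehat{\mathbf T}-\theta|(x)=O_P\big(h^{s-1/2}+\tau^{\beta+1/2}n^{-1/2}+\delta\tau^{3/4}\|r\|_X\big).$$

*Proof.* Let $\mathbf S$ and $\mathbf T$ be formed from the right-hand sides of (A.1) with $\gamma_l$ omitted. We use the identity
$$\widehat{\mathbf S}^{-1}\widehat{\mathbf T}-\theta=\mathbf S^{-1}(\mathbf T-\mathbf S\theta)+\widehat{\mathbf S}^{-1}\big\{(\widehat{\mathbf T}-\mathbf T)-(\widehat{\mathbf S}-\mathbf S)\mathbf S^{-1}\mathbf T\big\}.\tag{A.6}$$

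(i) *The error-free terms.* For $x\in I$ and $h\le1/2$, we have $f_X(x+hv)\ge1/L$ for all $v\in[0,1]$ or for all $v\in[-1,0]$. The kernel $K$ is analytic, hence positive almost everywhere. Therefore $\mathbf S^{-1}(x)$ is bounded on $I$.

The $l$th entry of $\mathbf T-\mathbf S\theta$ is
$$\int K_l(v)f_X(x+hv)\Big\{r(x+hv)-\sum_k\theta_k(x)v^k\Big\}dv.$$
By Taylor's formula for $r_\tau$, Minkowski's inequality and (A.3), it is $\lesssim h^s$ in $L_2(dx)$ and $\lesssim h^{s-1/2}$ in supremum norm. Young's inequality gives $\|\mathbf T\|_2\lesssim\|r\|_X$ and $\|\mathbf T\|_\infty\lesssim\tau^{1/2}\|r\|_X$.

(ii) *The estimated kernels.* By Lemma A.1, $|\phi_{\widehat\kappa_l}|$ is $O_P(\tau^\beta)$ uniformly on $[-\tau,\tau]$, so $\|\widehat\kappa_l\|_2=O_P(\tau^{\beta+1/2})$. The same lemma and (A.2) give
$$\|\phi_{\gamma_l}\|_\infty=O_P(\delta),\qquad\|\gamma_l\|_2=O_P(\delta\tau^{1/2}),\qquad\|\phi_{\gamma_l}'\|_2=O_P(\delta).$$
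Splitting $\int|\gamma_l|$ at $|u|=\tau^{-1/2}$ and applying the Cauchy–Schwarz inequality to each part yields $\|\gamma_l\|_1=O_P(\delta\tau^{1/4})$.

(iii) *The matrix.* Condition on the first half of the sample. By (A.1), $|E\widehat S_l-S_l|\le L\|\gamma_l\|_1$. Also,
$$\sup_x|\widehat S_l-E\widehat S_l|\le\int|\phi_{\widehat\kappa_l}(t)|\,|(\mathbb E_2-E)e^{itW_1}|\,dt=O_P(\tau^{\beta+1}n^{-1/2}).$$
Hence $\sup_x\|\widehat{\mathbf S}-\mathbf S\|=O_P(\delta\tau^{1/4})=o_P(1)$, and $\sup_I\|\widehat{\mathbf S}^{-1}\|=O_P(1)$.

(iv) *The vector.* By (A.1), $E\widehat T_l-T_l=\int\gamma_l(u-x)r(u)f_X(u)\,du$. Its norm is $\lesssim\|\phi_{\gamma_l}\|_\infty\|r\|_X$ in $L_2(dx)$, and $\lesssim\|\gamma_l\|_2\|r\|_X$ in supremum norm.

Since $s\ge\beta$, we have $\|\widehat b\|_2\le L^2$. As $f_U$ is bounded, it follows that $E[\{Y-\widehat b(W_2)\}^2|X,U_1]\lesssim1$. The conditional variance of $\widehat T_l(x)$ is therefore $\lesssim\|\widehat\kappa_l\|_2^2/n$ for every $x$.

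Inserting (i)–(iv) in (A.6) proves both bounds. $\square$

**Lemma A.1.** *Assume Conditions A and (B1), and $\delta\le1$. Put $H(u)=\mathbb E_1e^{iuD}-M(u)$, and let $\Omega_n$ be the event that $|H|\le M/2$ on $[-\tau,\tau]$. Then $P(\Omega_n)\to1$ uniformly and, for $1\le a\le\tau$,*
$$E\Big[1_{\Omega_n}\sup_{|t|\le a}|\Lambda(t)|\Big]\lesssim(a^{4\beta+1}/n)^{1/2},\qquad E\Big[1_{\Omega_n}\int_{-\tau}^\tau|\Lambda'|^2\Big]\lesssim\delta^2.$$

*Proof.* By symmetry, we may consider $t\ge0$. We have $E|H(u)|^4+E|H'(u)|^4\lesssim n^{-2}$ and $\sup_{[k,k+1]}|H|\le\int_k^{k+1}(|H|+|H'|)$. Hence $E\sup_{[0,\tau]}|H|^4\lesssim\tau/n^2$. Since $M\gtrsim\tau^{-2\beta}$ on $[0,\tau]$, the supremum of $|H|/M$ is $O_P(\delta\tau^{-1/4})$. This proves the first claim.

Let $\xi(u)=\mathbb E_1[\{V-q(u)\}e^{iuD}]$. It has mean zero, and $E|\xi(u)|^2\lesssim1/n$. On $\Omega_n$,
$$-i\Lambda'=\frac{\xi}{M+H}-\mathbb E_1V=\frac\xi M-\frac{\xi H}{M(M+H)}-\mathbb E_1V.$$
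The first equality gives the bound on $\int|\Lambda'|^2$.

In the second expression, consider the integrals over $[0,a]$ of the absolute values of the last two terms. Their expectations on $\Omega_n$ are $\lesssim a^{4\beta+1}/n$ and $\lesssim an^{-1/2}$. Both are $\lesssim(a^{4\beta+1}/n)^{1/2}$.

It remains to treat $Z(t)=\int_0^t\xi/M$. For $0\le t'<t\le a$, the increment $Z(t)-Z(t')$ is an average of centered i.i.d. copies of $\zeta=VG_1(D)-G_2(D)$, where
$$G_1(d)=\int_{t'}^t\frac{e^{iud}}{M(u)}du,\qquad G_2(d)=\int_{t'}^t\frac{q(u)e^{iud}}{M(u)}du.$$
The variable $V$ is a function of $(X,U_1)$. Integrating over $U_2$ first and using Parseval's identity, we get
$$E|\zeta|^2\lesssim\|G_1\|_2^2+\|G_2\|_2^2\lesssim a^{4\beta}(t-t').$$
Bounding $G_1$ and $G_2$ by their suprema gives $E|\zeta|^4\lesssim a^{8\beta}(t-t')^4$. Since $a^2\le n$,
$$E|Z(t)-Z(t')|^4\lesssim n^{-2}(E|\zeta|^2)^2+n^{-3}E|\zeta|^4\lesssim(a^{4\beta}/n)^2(t-t')^2.$$
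Kolmogorov's continuity criterion, applied after rescaling $[0,a]$ to $[0,1]$, now gives $E\sup_{[0,a]}|Z|^4\lesssim(a^{4\beta+1}/n)^2$. $\square$

**Lemma A.2.** *Assume Conditions A and (B1), and $1\le a\le n^{1/2}$. Then*
$$E\sup_{b,c}|(\mathbb E_1-E)\,b(W_1)c(W_2)|\lesssim(a/n)^{1/2},$$
*where $b,c$ range over real functions with spectrum in $[-a,a]$ and $L_2$ norm at most one.*

*Proof.* By symmetrization, it suffices to bound $n^{-1}E\sup|\sum_j\epsilon_jb(W_{j1})c(W_{j2})|$, where the $\epsilon_j$ are independent random signs. Write $aW_{jk}=i_{jk}+z_{jk}$, with $i_{jk}$ an integer and $0\le z_{jk}<1$. Expand $b$ and $c$ in Taylor series about the points $i_{jk}/a$. By the sampling theorem,
$$\sum_{i\in\mathbb Z}|a^{-k}b^{(k)}(i/a)|^2=a^{1-2k}\|b^{(k)}\|_2^2\le a,$$
and likewise for $c$. The supremum is therefore at most $a\sum_{k,l\ge0}\|G^{kl}\|/(k!\,l!)$, where $\|\cdot\|$ is the operator norm and
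$$G^{kl}_{ii'}=\sum_{j:(i_{j1},i_{j2})=(i,i')}\epsilon_jz_{j1}^kz_{j2}^l.$$
Let $N_{ii'}$ be the number of terms in this sum. Given the data, the entries of $G^{kl}$ are independent and centered, and only finitely many are nonzero. Their second and fourth moments are at most $N_{ii'}$ and $3N_{ii'}^2$.

Latała (2005, Theorem 2) shows that any finite matrix with independent centered entries satisfies
$$E\|G\|\le C\Big\{\max_i\Big(\sum_{i'}EG_{ii'}^2\Big)^{1/2}+\max_{i'}\Big(\sum_iEG_{ii'}^2\Big)^{1/2}+\Big(\sum_{i,i'}EG_{ii'}^4\Big)^{1/4}\Big\},$$
with $C$ an absolute constant. We apply this conditionally and then average over the data.

The row totals $N_i=\sum_{i'}N_{ii'}$ are binomial with success probabilities $p_i\le L/a$, and $\sum_ip_i=1$. Since $Ee^{N_i}-1\le2np_ie^{2np_i}$, Jensen's inequality gives
$$E\max_iN_i\le\log(1+2ne^{2nL/a})\lesssim n/a.$$
The same holds for the columns. Each cell has probability $\lesssim a^{-2}$, so $E\sum N_{ii'}^2\lesssim n+n^2/a^2\lesssim n^2/a^2$. Hence $E\|G^{kl}\|\lesssim(n/a)^{1/2}$ for all $k,l$, which proves the lemma. $\square$

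*Proof of the upper bound in Proposition 4.1.* Take $\widehat b=0$, $\widehat\phi_U=\phi_U$, $p\ge s-1$ and $n=\tau^{2s+2\beta+1}$ in the proof of Proposition A.3. Then $r=m$, $\gamma_l=0$, and $\mathbf T$ is bounded. Part (iii) gives $\sup_x\|\widehat{\mathbf S}-\mathbf S\|=O_P(\tau^{1/2-s})=o_P(1)$. The variance bound in (iv) now holds for every $s\ge1$, and it applies to $\widehat S_l$ as well as $\widehat T_l$. Hence (A.6) is $O_P(h^s)$ in $L_2(I)$, and (A.3) completes the proof. $\square$

### A.3 Proofs of the lower bounds

We treat Theorems 3.2 and 4.1 together, with $R\ge2$ replicates and $\beta>3/2$ if $R\ge3$. The upper bound in Theorem 4.1 follows from Theorem 3.1 by discarding replicates. In this section $\tau\to\infty$ is a free parameter, and $c>0$ is a small constant.

We use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.12). If two single-observation laws have $\chi^2$ divergence $O(1/n)$, every test between them has maximal error probability bounded away from zero. If this divergence bound holds for all neighboring vertices of a hypercube, the maximal expected Hamming loss of every estimator is at least a constant times the dimension.

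**The base model.** Let $\psi$ be a probability density such that $\phi_\psi$ is even, nonnegative, infinitely differentiable and supported on $[-1,1]$. One may take $\phi_\psi$ proportional to the self-convolution of a smooth even bump. Then $\psi$ is a Schwartz function that is positive on $[-1,1]$. We always take $f_X=\psi$. We also take $Y\in\{-1,1\}$ with $E(Y|X)=m(X)$, where $|m|\le1/2$.

Let $f_0$ be the density with characteristic function
$$\phi_0(t)=\tfrac12(1+t^2)^{-\beta/2}+\tfrac12\phi_\psi(t)\phi_{t_5}(t),$$
where $\phi_{t_5}>0$ is the characteristic function of Student's distribution with five degrees of freedom. The first component corresponds to a difference of two independent Gamma variables. The density $f_0$ satisfies Condition A for large $L$. Moreover, $f_0(u)\gtrsim\langle u\rangle^{-6}$ and $|\phi_0^{(k)}(t)|\lesssim\langle t\rangle^{-\beta}$ for $k\le3$.

If $f_U\ge f_0/2$, the density of $(W_1,\dots,W_R,Y)$ is $\gtrsim\prod_i\langle w_i\rangle^{-6}$. Its Fourier transform in $w$ is
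$$\tfrac12\{\phi_\psi(\sigma)+y\,\phi_{m\psi}(\sigma)\}\prod_i\phi_U(u_i),\qquad\sigma=u_1+\dots+u_R.$$
For two such models, let $\Delta_0$ and $\Delta_1$ be the differences between their values of $\phi_\psi(\sigma)\prod\phi_U(u_i)$ and of $\phi_{m\psi}(\sigma)\prod\phi_U(u_i)$, respectively. Parseval's identity gives
$$\chi^2\lesssim\sum_{\alpha\in\{0,3\}^R}\big(\|\partial^\alpha\Delta_0\|_2^2+\|\partial^\alpha\Delta_1\|_2^2\big).\tag{A.7}$$

**(i) Known errors.** Let both models have $f_U=f_0$, and let their regression functions $m_1,m_2$ differ by a function with spectrum in $\{|t|\ge\tau\}$. Then $\Delta_0=0$, and $g=(m_1-m_2)\psi$ has spectrum in $\{|t|\ge\tau-1\}$. Since $\psi$ is a Schwartz function, each derivative of $\phi_g$ has $L_2$ norm $\lesssim\|m_1-m_2\|_2$. The $R$-fold convolution of $\langle t\rangle^{-2\beta}$ is $\lesssim\langle t\rangle^{-2\beta}$. Therefore (A.7) gives
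$$\chi^2\lesssim\tau^{-2\beta}\|m_1-m_2\|_2^2.\tag{A.8}$$

Take $n=\tau^{2s+2\beta+1}$ and, for signs $\omega_k$,
$$m_\omega(u)=c\,\tau^{-s-1/2}\psi(u)\sum_{\tau\le k\le2\tau}\omega_k\cos(2\pi ku).$$
The summands have disjoint spectra, so $\|m_\omega\|_{(s)}\lesssim c$. Also $\|m_\omega\|_\infty\lesssim c$. By (A.8), neighboring vertices have $\chi^2\lesssim1/n$.

The cosines are orthogonal on $I$, and $\psi$ is bounded below there. Hence $\|m_\omega-m_{\omega'}\|^2_{L_2(I)}$ is at least a constant times $\tau^{-2s-1}$ times the Hamming distance. That distance is at most $\tau+1$, so the bound on its expectation is also a bound in probability. Thus $n^{-s/(2s+2\beta+1)}$ is a lower rate. This completes Proposition 4.1, and it proves Theorems 3.2 and 4.1 for $s\ge\beta$.

For Theorem 3.3, let $F$ be a real Schwartz function with spectrum in $\{1\le|t|\le2\}$ and $F^{(\nu)}(0)\ne0$. Take $n=\tau^{2s+2\beta}$ and
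$$m_\pm(u)=\pm c\,\tau^{1/2-s}F\{\tau(u-x)\}.$$
These functions satisfy (B3), and (A.8) gives $\chi^2\lesssim1/n$. Their $\nu$th derivatives at $x$ differ by a nonzero multiple of $\tau^{\nu+1/2-s}$. This proves the lower bound.

**(ii) Unknown errors.** Let $\vartheta$ be odd and infinitely differentiable, with $\vartheta=0$ on $[0,1]\cup[7,\infty)$ and $\vartheta=\pi/4$ on $[2,6]$. Take $n=\tau^{4\beta+1}$ and define two models by
$$\phi_\pm(t)=\phi_0(t)e^{\pm i\vartheta(t/\tau)},\qquad m_\pm(u)=c\,\tau^{-s}\psi(u)\cos(4\tau u\pm\pi/4).$$

We first check that they belong to $\mathcal P$. The function $\tau^\beta(\phi_\pm-\phi_0)(\tau t)$ is supported on $\{1\le|t|\le7\}$, and its derivatives of each order are bounded uniformly in $\tau$. The inverse transforms $f_\pm$ of $\phi_\pm$ are real and therefore satisfy
$$|f_\pm(u)-f_0(u)|\lesssim\tau^{1-\beta}\langle\tau u\rangle^{-6}.$$
Since $\beta>1$, we get $|f_\pm-f_0|\le f_0/2$ for large $\tau$. As $\phi_\pm=\phi_0$ near zero, $f_\pm$ are densities with the same first four moments as $f_0$. The rest of Condition A follows from $|\phi_\pm|=\phi_0$ and $|\phi_\pm'|\le|\phi_0'|+C\phi_0/\tau$. Finally, $\|m_\pm\|_{(s)}+\|m_\pm\|_\infty\lesssim c$.

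Put $g(u)=c\tau^{-s}\psi^2(u)\cos(4\tau u)$. Its Fourier transform is supported within distance 2 of $\pm4\tau$, and this transform and its derivatives are $O(\tau^{-s})$. We have $\phi_{m_\pm\psi}(t)=\phi_g(t)e^{\mp i\vartheta(t/\tau)}$. Consequently,
$$\Delta_0=2i\,\phi_\psi(\sigma)\prod_i\phi_0(u_i)\,\sin\Big\{\sum_i\vartheta(u_i/\tau)\Big\},$$
$$\Delta_1=2i\,\phi_g(\sigma)\prod_i\phi_0(u_i)\,\sin\Big\{\sum_i\vartheta(u_i/\tau)-\vartheta(\sigma/\tau)\Big\}.$$
By symmetry, it suffices to bound (A.7) on the region $|u_1|\ge|u_2|\ge\dots\ge|u_R|$.

On the support of $\Delta_0$, we have $|\sigma|\le1$ and $|u_1|\ge\tau$, and hence $|u_2|\gtrsim\tau$. Because $\vartheta$ is odd and Lipschitz, the sine is $\lesssim\tau^{-1}(1+\sum_{i\ge3}|u_i|)$. Each of its derivatives is $\lesssim\tau^{-1}$. Integrate first over $u_1$, which ranges over an interval of length at most 2, and then over $u_2$. The contribution of $\Delta_0$ is
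$$\lesssim\tau^{-2\beta}\,\tau^{1-2\beta}\,\tau^{-2}\int\Big(1+\sum_{i\ge3}|u_i|\Big)^2\prod_{i\ge3}\langle u_i\rangle^{-2\beta}du_i\lesssim\tau^{-4\beta-1}.$$
The last integral is absent if $R=2$, and it is finite if $\beta>3/2$.

Next, $\Delta_1$ vanishes when $|u_2|<\tau/R$. Indeed, if also $\phi_g(\sigma)\ne0$, then $u_1/\tau$ and $\sigma/\tau$ lie in the same interval $\pm[2,6]$, while $\vartheta(u_i/\tau)=0$ for $i\ge2$. The sine is then zero. Integrating as before, the contribution of $\Delta_1$ is
$$\lesssim\tau^{-2s}\,\tau^{-2\beta}\,\tau^{1-2\beta}\le\tau^{-4\beta-1},$$
where we used $s\ge1$.

Thus $\chi^2\lesssim1/n$. On the other hand, $m_+-m_-=-\sqrt2\,c\,\tau^{-s}\psi(u)\sin(4\tau u)$ has $L_2(I)$ norm $\gtrsim\tau^{-s}$. Hence $n^{-s/(4\beta+1)}$ is a lower rate. This proves Theorems 3.2 and 4.1 for $s<\beta$. $\square$

### A.4 Proof of Proposition 3.1

Again let $\tau=1/h$, and let $\check\kappa_l$ be the substituted kernels. For $Z=1$ or $Z=Y-x$, put $J_l(Z)=\mathbb E_n\{Z\check\kappa_l(W_1-x)\}$ and $g(u)=E(Z|X=u)f_X(u)$. Thus $g=1_I$ or $g=(u-x)1_I$. Since $p\ge1$,
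$$\check m(x)-m(x)=e_1^\top\big(J_{k+l}(1)\big)_{k,l}^{-1}\big(J_l(Y-x)-hJ_{l+1}(1)\big)_l.\tag{A.9}$$

Put $H(t)=\mathbb E_n\cos tD-M(t)$, where $M(t)=(1+t^2)^{-2}$. As in Lemma A.1, $|H|\le M/2$ on $[-\tau,\tau]$ with probability tending to one. On that event,
$$J_l(Z)=\frac1{2\pi}\int\phi_{K_l}(ht)e^{itx}\Big\{\phi_g(-t)+\frac{(\mathbb E_n-E)Ze^{-itW_1}}{\phi_U(t)}\Big\}\Big\{1-\frac{H}{2M}+O\Big(\frac{H^2}{M^2}\Big)\Big\}dt.$$
We multiply out, using $EH^2\le1/n$ and $|\phi_g(t)|\lesssim\langle t\rangle^{-1}$. The known-error stochastic term is $O_P(\tau^{5/2}n^{-1/2})$. The product of the two empirical processes contributes $O_P(\tau^7/n)$, and the term $\phi_gH^2/M^2$ contributes $O_P(\tau^8/n)$. Therefore
$$J_l(Z)=\int\kappa_l(u-x)g(u)\,du-\tfrac12(\mathbb E_n-E)G_{l,g}(D)+O_P(\tau^{5/2}n^{-1/2}+\tau^8/n),$$
where $G_{l,g}$ is the even part of $d\mapsto(1-\partial_d^2)^2\int_0^1\kappa_l(u-x-d)g(u)\,du$. The remainder is $o_P(\tau^{7/2}n^{-1/2})$ because $\tau^9/n\to0$.

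Integration by parts shows that $G_{l,g}$ is the even part of
$$\tau^4\big[g(1)K_l'''\{\tau(1-x-d)\}-g(0)K_l'''\{\tau(-x-d)\}\big],$$
plus a function of $L_2$ norm $O(\tau^{5/2})$. Moreover, $\|G_{l,g}\|_\infty=O(\tau^4)$ and $EG_{l,g}(D)=O(1)$. In particular, $(\mathbb E_n-E)G_{l,g}(D)=O_P(\tau^{7/2}n^{-1/2})$.

It follows that the matrix in (A.9) converges in probability to $\mathbf S_0=(\int K_{k+l})_{k,l}$. The deterministic terms of the vector in (A.9) cancel, and the random part of $hJ_{l+1}(1)$ is negligible. Put $K^*=\sum_l(\mathbf S_0^{-1})_{0l}K_l$. The four points $\pm x$ and $\pm(1-x)$ are distinct, and the density $f_D$ of $D$ is continuous and positive. The Lindeberg condition holds because $\tau^4/(n\tau^7)^{1/2}\to0$. We obtain the stated limit, with
$$v=\tfrac18\{(1-x)^2f_D(1-x)+x^2f_D(x)\}\int\{(K^*)'''\}^2>0.$$
With the true $\phi_U$, all terms involving $H$ are absent, and the error is $O_P(\tau^{5/2}n^{-1/2})$. $\square$
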